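\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gr}{gra}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{\sffamily A short convergence proof for\\
forward--partial inverse--forward splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
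\maketitle

\begin{abstract}
We give a short proof of Brice\~no-Arias's theorem on the weak
convergence of forward--partial inverse--forward splitting, with
variable step sizes and relaxation. Earlier proofs identify the limit
by means of the theorem on the maximal monotonicity of a sum. We
instead run one step of the algorithm from a weak cluster point. The
inequality that makes the iterates approach the solutions then shows
that this step does not move. The only result taken from monotone
operator theory is Minty's theorem, which is needed in any case for
the iteration to be defined.
\end{abstract}

\section{Introduction}

We study the inclusion $0\in Ax+Bx+N_Vx$ in a real Hilbert space $\HH$,
where $A$ is maximally monotone, $B$ is monotone and lipschitzian, and
$N_V$ is the normal cone to a closed subspace $V$. Such inclusions
model, for instance, consensus formulations of sums of several
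operators and saddle point problems with linear constraints.

If $B=0$, the inclusion can be solved by Spingarn's method of partial
inverses \cite{Spin83}, and if $V=\HH$, by Tseng's
forward-backward-forward method \cite{Tsen00}. Brice\~no-Arias
\cite[Theorem~3.4]{Bric15} combined the two and proved weak convergence
in the general case. His proof uses the maximal monotonicity of the
partial inverse of $A$ and a formula for its resolvent to reduce the
iteration to a relaxed form of Tseng's method. The analysis of the
latter has two halves. The first is a descent estimate. The second
shows that weak cluster points are solutions, and it rests on three
further results: a continuous monotone operator on $\HH$ is maximal, a
sum of two maximally monotone operators is maximal when one of them has
full domain, and the graph of a maximally monotone operator is
sequentially weak-strong closed.

The later analyses known to us keep this second half. The extension in
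\cite{Bric22} makes the same reduction and then appeals to
\cite{Bric18}, where the maximality of the sum is used. Ryu and V\~u
\cite[Theorem~4.1(ii)]{Ryu20} treat a closely related constant-step
scheme directly, but they invoke the sum theorem to pass to the limit.
The projection frameworks of \cite{Bui20,Gise21}, which cover Tseng's
method (see also \cite[Theorem~7.1]{Comb24}), also require the sum to
be maximal. The shortest argument we know is that of
\cite[Theorem~3]{Le26}, for $V=\HH$ with constant step and no
relaxation. There the maximality of $A+B$ is a hypothesis.

In this note the second half is obtained from the first. A step of
length $\delta$ from any point $z$ produces a pair $(s,w)$ in the graph
of a monotone operator whose zeros encode the solutions, and
\[
2\delta\scal{z-s}{w}\geq\delta^2\|w\|^2+c\|z-s\|^2
\quad\text{with }c>0.
\]
At the iterates, this is the descent estimate. At a weak cluster point,
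monotonicity makes the left-hand side nonpositive, so that $w=0$ and
$s=z$. The three results listed above are therefore not needed.
Neither are the maximality and the resolvent of the partial inverse,
because the implicit part of the step is an ordinary resolvent after a
rescaling. The complete argument consists of Proposition~\ref{p:1} and
the proof of Theorem~\ref{t:1}.

Several ingredients are borrowed. The partial inverse and its
monotonicity are due to Spingarn \cite{Spin83}. The descent estimate is
Tseng's \cite[Lemma~3.1]{Tsen00}, written in the relative-error form of
Solodov and Svaiter \cite{Solo99}, and the uniqueness of the cluster
point is Opial's argument \cite{Opia67}. The test at the cluster point
adapts the classical proof that a monotone operator $M$ is maximal when
$\Id+M$ is onto, in which $\Id$ may be replaced by a strictly monotone
operator (see Mart\'inez-Legaz \cite[Theorem~8]{Mart08} and
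\cite[Fact~2.1(ii)]{Baus08}). Our contribution is to let the algorithm
perform this test, so that one inequality serves for both halves of the
proof.

Section~\ref{sec:2} fixes the notation and states Minty's theorem.
Section~\ref{sec:3} contains the proof, and Section~\ref{sec:4} applies
it to operators of which only the sum is monotone.

\section{Notation and Preliminaries}
\label{sec:2}

We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product
and norm of the real Hilbert space $\HH$, $\to$ for strong convergence,
and $\weakly$ for weak convergence. Given a closed subspace $V$, the
orthogonal projections onto $V$ and $V^\bot$ are called $P$ and $Q$.
The normal cone $N_Vx$ equals $V^\bot$ if $x\in V$ and is empty
otherwise.

A set $G\subset\HH^2$ is monotone if $\scal{a-a'}{b-b'}\geq0$ for all
$(a,b)$ and $(a',b')$ in $G$. It is maximally monotone if, in addition,
no larger set is monotone. The same terms apply to an operator
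$A\colon\HH\to2^\HH$ through its graph
$\gr A=\menge{(a,b)}{b\in Aa}$. We set $\zer A=\menge{x}{0\in Ax}$ and
$J_A=(\Id+A)^{-1}$.

Besides the fact that bounded sequences in $\HH$ have weakly convergent
subsequences, we use one result without proof.

\begin{theorem}[Minty \cite{Mint62}; see {\cite[Theorem~21.1]{Livre1}}]
\label{t:minty}
If $G\subset\HH^2$ is maximally monotone and $r\in\HH$, then exactly
one pair $(p,q)\in G$ satisfies $p+q=r$.
\end{theorem}

\section{Forward--Partial Inverse--Forward Splitting}
\label{sec:3}

\begin{problem}
\label{prob:1}
The data are a closed subspace $V$ of $\HH$, a maximally monotone
operator $A\colon\HH\to2^\HH$, and a monotone operator
$B\colon\HH\to\HH$ with Lipschitz constant $\chi\geq0$. We seek a point
of $\zer(A+B+N_V)$, and this set is assumed to be nonempty.
\end{problem}

\subsection{Characterization}

We describe both the solutions and a single step of the method by means
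of the operator $M\colon\HH\to2^\HH$ defined by
\begin{equation}
\label{e:M}
w\in Ms\quad\Leftrightarrow\quad Pw+Qs\in(A+PBP)(Ps+Qw).
\end{equation}
This is the partial inverse of $A+PBP$, but only the definition will be
used.

\begin{proposition}
\label{p:1}
In the setting of Problem~\ref{prob:1}, take $z\in\HH$ and $\delta>0$.
\begin{enumerate}
\item\label{p:1i}
$M$ is monotone.
\item\label{p:1ii}
$\zer M=\menge{x+y}{x\in V,\ y\in V^\bot\cap(Ax+PBx)}$ and
$P(\zer M)=\zer(A+B+N_V)$.
\item\label{p:1iii}
Exactly one pair $(p,q)\in\HH^2$ satisfies
\begin{equation}
\label{e:step}
p+q=z-\delta PBPz\qquad\text{and}\qquad
\frac{Pq}{\delta}+Qq\in A\Big(Pp+\frac{Qp}{\delta}\Big).
\end{equation}
\item\label{p:1iv}
Given a solution $(p,q)$ to \eqref{e:step}, set
\begin{equation}
\label{e:sw}
s=Pp+Qq\qquad\text{and}\qquad w=\frac{z-s}{\delta}-PBPz+PBPs.
\end{equation}
Then $w\in Ms$ and
\begin{equation}
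\label{e:key}
2\delta\scal{z-s}{w}\geq\delta^2\|w\|^2+(1-\delta^2\chi^2)\|z-s\|^2.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:1i}: The operator $A+PBP$ is monotone because $P$ is linear and
self-adjoint. Now apply the identity
$\scal{s}{w}=\scal{Ps+Qw}{Pw+Qs}$ to the difference of two points of
$\gr M$.

\ref{p:1ii}: For the first equality, put $w=0$ in \eqref{e:M}. Since
$Bx-PBx\in V^\bot$, a point $x$ lies in $\zer(A+B+N_V)$ exactly when
$x\in V$ and $Ax+PBx$ meets $V^\bot$. This gives the second equality.

\ref{p:1iii}: The map
$(p,q)\mapsto(Pp+Qp/\delta,\,Pq/\delta+Qq)$ is a linear bijection of
$\HH^2$ that divides $\scal{p}{q}$ by $\delta$. Hence it and its
inverse preserve monotone sets, and therefore maximally monotone sets.
Apply Theorem~\ref{t:minty} to the preimage of $\gr A$.

\ref{p:1iv}: By \eqref{e:step}, $z-\delta PBPz-s=Qp+Pq$, so that
$w=(Qp+Pq)/\delta+PBPp$. Thus
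\[
Ps+Qw=Pp+\frac{Qp}{\delta}\qquad\text{and}\qquad
Pw+Qs=\frac{Pq}{\delta}+Qq+PBPp,
\]
and the inclusion in \eqref{e:step} says that $w\in Ms$. Moreover,
\eqref{e:sw} gives $\|z-s-\delta w\|\leq\delta\chi\|z-s\|$, and
squaring yields \eqref{e:key}.
\end{proof}

\subsection{Algorithm and convergence}

The next statement is \cite[Theorem~3.4]{Bric15}. The condition
$\delta_n\in[\varepsilon,1/(\gamma\chi)-\varepsilon]$ imposed there
corresponds to $\theta=1-\varepsilon\gamma\chi$ when $\chi>0$. When
$\chi=0$ we may take $\theta=0$, and $(\delta_n)_{n\in\NN}$ may be
unbounded.

\begin{theorem}
\label{t:1}
In the setting of Problem~\ref{prob:1}, fix $\gamma>0$,
$\varepsilon>0$, and $\theta\in[0,1[$. For every $n\in\NN$, suppose
that $\delta_n\geq\varepsilon$, $\gamma\chi\delta_n\leq\theta$, and
$\lambda_n\in[\varepsilon,1]$. Starting from
$(x_0,y_0)\in V\times V^\bot$, choose $(p_n,q_n)$ with
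\begin{equation}
\label{e:alg1}
p_n+\gamma q_n=x_n+\gamma y_n-\delta_n\gamma PBx_n,\qquad
\frac{Pq_n}{\delta_n}+Qq_n\in A\Big(Pp_n+\frac{Qp_n}{\delta_n}\Big),
\end{equation}
and update
\begin{equation}
\label{e:alg2}
\begin{aligned}
x_{n+1}&=x_n+\lambda_n\big(Pp_n+\delta_n\gamma P(Bx_n-BPp_n)-x_n\big),\\
y_{n+1}&=y_n+\lambda_n(Qq_n-y_n).
\end{aligned}
\end{equation}
The iteration is well defined and stays in $V\times V^\bot$. There are
$\bar x\in\zer(A+B+N_V)$ and $\bar y\in V^\bot\cap(A\bar x+PB\bar x)$
such that $x_n\weakly\bar x$ and $y_n\weakly\bar y$. In addition,
$x_{n+1}-x_n\to0$ and $y_{n+1}-y_n\to0$.
\end{theorem}

\begin{proof}
Multiplying $A$, $B$, $\chi$, $y_n$, and $q_n$ by $\gamma$ reduces the
statement to the case $\gamma=1$. By \eqref{e:alg2}, the iterates stay
in $V\times V^\bot$. Put $z_n=x_n+y_n$. Then \eqref{e:alg1} is
\eqref{e:step} for $(z,\delta)=(z_n,\delta_n)$, so it has a unique
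solution. Let $(s_n,w_n)\in\gr M$ be the associated pair \eqref{e:sw}.
Adding the two lines of \eqref{e:alg2} gives
\[
z_{n+1}=z_n-\lambda_n\delta_nw_n.
\]

\emph{Descent.}
By Proposition~\ref{p:1}\ref{p:1ii}, $\zer M\neq\varnothing$. For any
$z\in\zer M$, monotonicity gives $\scal{s_n-z}{w_n}\geq0$. Using
$\lambda_n\leq1$ and then \eqref{e:key}, we get
\begin{align}
\|z_{n+1}-z\|^2
&\leq\|z_n-z\|^2-\lambda_n\big(2\delta_n\scal{z_n-s_n}{w_n}
-\delta_n^2\|w_n\|^2\big)\nonumber\\
&\leq\|z_n-z\|^2-\varepsilon(1-\theta^2)\|z_n-s_n\|^2.
\label{e:fejer}
\end{align}
Hence $\|z_n-z\|$ converges, $(z_n)_{n\in\NN}$ is bounded, and
$z_n-s_n\to0$. By \eqref{e:key} and Cauchy--Schwarz,
$\delta_n\|w_n\|\leq2\|z_n-s_n\|$. Therefore $z_{n+1}-z_n\to0$ and,
since $\delta_n\geq\varepsilon$, $w_n\to0$.

\emph{One step from a cluster point.}
Suppose that $z_{k_n}\weakly\bar z$, so that $s_{k_n}\weakly\bar z$ as
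well. Let $(s,w)\in\gr M$ be the pair given by
Proposition~\ref{p:1}\ref{p:1iii}--\ref{p:1iv} for
$(z,\delta)=(\bar z,\delta_0)$. By monotonicity,
\[
0\leq\scal{s_{k_n}-s}{w_{k_n}-w}\to-\scal{\bar z-s}{w}.
\]
So \eqref{e:key} forces $w=0$ and $s=\bar z$, that is,
$\bar z\in\zer M$.

\emph{Convergence.}
If $\bar z$ and $\bar z'$ are weak limits of subsequences of
$(z_n)_{n\in\NN}$, both lie in $\zer M$. By \eqref{e:fejer},
$\|z_n-\bar z'\|^2-\|z_n-\bar z\|^2$ converges, and hence so does
$\scal{z_n}{\bar z-\bar z'}$. Its limit equals both
$\scal{\bar z}{\bar z-\bar z'}$ and $\scal{\bar z'}{\bar z-\bar z'}$,
whence $\bar z=\bar z'$. The bounded sequence $(z_n)_{n\in\NN}$
therefore converges weakly to some $\bar z\in\zer M$. Since $x_n=Pz_n$
and $y_n=Qz_n$, all the assertions follow from
Proposition~\ref{p:1}\ref{p:1ii} with $\bar x=P\bar z$ and
$\bar y=Q\bar z$.
\end{proof}

\begin{remark}
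Theorem~\ref{t:minty} is used only to solve \eqref{e:step}. It cannot
be dispensed with: for $V=\HH$, $B=0$, and $\gamma=\delta_n=1$, the
solvability of \eqref{e:alg1} for every $x_n$ is Minty's theorem for
$A$.
\end{remark}

Taking $\delta_n\equiv1$ gives the explicit form of the method,
\cite[Corollary~3.6]{Bric15}.

\begin{corollary}
\label{c:1}
In the setting of Problem~\ref{prob:1}, suppose that $\gamma>0$,
$\gamma\chi<1$, and $\lambda_n\in[\varepsilon,1]$ for some
$\varepsilon>0$ and all $n\in\NN$. From any $z_0\in\HH$, compute
\begin{equation}
\label{e:alg3}
\left\lfloor
\begin{array}{l}
r_n=z_n-\gamma PBPz_n\\
p_n=J_{\gamma A}r_n\\
s_n=Pp_n+Q(r_n-p_n)\\
z_{n+1}=z_n+\lambda_n(s_n-\gamma PBPs_n-r_n).
\end{array}
\right.
\end{equation}
Then $x_n=Pz_n$ and $y_n=Qz_n/\gamma$ satisfy the conclusions of
Theorem~\ref{t:1}.
\end{corollary}

\begin{proof}
Set $q_n=(r_n-p_n)/\gamma\in Ap_n$. Then \eqref{e:alg1} holds with
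$\delta_n=1$, and projecting the last line of \eqref{e:alg3} onto $V$
and $V^\bot$ gives \eqref{e:alg2}.
\end{proof}

\section{Applications}
\label{sec:4}

Since no sum theorem is involved, the proof applies unchanged when $A$
and $B$ are not individually monotone.

\begin{corollary}
\label{c:2}
Let $V$ be a closed subspace of $\HH$, let $A\colon\HH\to2^\HH$, and
let $B\colon\HH\to\HH$ be $\chi$-lipschitzian. Suppose that $A+PBP$ is
monotone and that $\zer(A+B+N_V)\neq\varnothing$. Take the parameters
as in Theorem~\ref{t:1}, and suppose that \eqref{e:alg1} is solvable
for every $n\in\NN$ and every value of $(x_n,y_n)$ in $V\times V^\bot$.
Then every sequence generated by \eqref{e:alg1}--\eqref{e:alg2} from a
point of $V\times V^\bot$ satisfies the conclusions of
Theorem~\ref{t:1}.
\end{corollary}

\begin{proof}
The monotonicity hypotheses of Problem~\ref{prob:1} were used twice. In
Proposition~\ref{p:1}\ref{p:1i} they gave the monotonicity of $A+PBP$,
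and in Proposition~\ref{p:1}\ref{p:1iii} they gave the solvability of
the step. Both are now assumed, and the uniqueness of the step plays no
role in the convergence argument.
\end{proof}

\begin{remark}
For $V=\HH$ and $\delta_n\equiv\lambda_n\equiv1$, the solvability
assumption says that $\Id+\gamma A$ is onto. Corollary~\ref{c:2} then
gives \cite[Theorem~3]{Le26} and shows that the maximality of $A+B$,
which is assumed there, need not be verified.
\end{remark}

\section{Conclusions}

The convergence of forward--partial inverse--forward splitting follows,
under the original hypotheses, from the solvability of one step, the
monotonicity of $A+PBP$, and inequality \eqref{e:key}. Applied at the
iterates, this inequality gives descent. Applied at a weak cluster
point, it shows that the point encodes a solution. Taking $V=\HH$ or
$B=0$ gives proofs of the same length for the methods of Tseng and
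Spingarn.

\end{document}
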